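# ON THE DISTANCE BETWEEN THE CORE AND THE DUAL SET OF REPLICATED LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

When the players of an LP-game are replicated $r$ times, the core shrinks toward the polytope $D$ of dual payoffs. Samet and Zemel gave a test for equality of the two sets at a given $r$. We estimate the distance between them. For every LP-game we bound this distance above and below by the same arithmetic function of $D$, up to constant factors in the distance and in $r$. It follows that convergence is finite if and only if every edge of $D$ is parallel to an integer vector. The distance is always $o(1/r)$, and this cannot be improved for three or more players. If the distance in an $n$-player game is $r^{-\gamma+o(1)}$, then $\gamma=p/q$ for integers $1\le q<p\le n-1$, and all these values occur. When the data are algebraic and convergence is not finite, the exponent $\gamma$ exists and we give a formula for it.

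**1. Introduction.** Agents who can pool their resources in a common linear technology face a cooperative game in which the worth of a coalition is the value of a linear program. Such games, called LP-games, were formulated by Owen [10]. Pricing the resources by an optimal dual solution for the grand coalition gives a payoff vector in the core. These *dual payoffs* are the competitive payoffs of the game. In accordance with the theorem of Debreu and Scarf [7], they are the only payoffs that remain in the core under unlimited replication of the players.

Owen proved that finitely many replications suffice when the optimal dual solution is unique, and showed by an example that they need not suffice otherwise. Rosenmüller [11] bounded the number of replications in the case of uniqueness. The work closest to ours is that of Samet and Zemel [12]. They showed that the core of the $r$-fold game equals the set of dual payoffs exactly when certain cones, generated by coalitions of that game, cover a neighborhood of the grand coalition. From this they derived three sufficient conditions for finite convergence: a unique dual payoff, rational data, or two players. Their theorem gives no information on the distance between the two sets when the cones fail to cover.

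Rates of convergence have been studied for exchange economies. Debreu [6] obtained the rate $O(1/r)$ for smooth regular economies, while Shapley [16] and Aumann [2] gave examples of slow convergence. Anderson [1] obtained a quadratic rate for the competitive gap under smoothness assumptions. These results do not determine the rate in LP-games, where the question arises only when the value function has a kink at the grand coalition and there is a continuum of competitive payoffs.

In §3 we show that the distance is governed by the accuracy with which the normal spaces of the dual set and of its facets can be approximated by subspaces spanned by short lattice vectors. Theorem 2 gives matching upper and lower bounds for arbitrary real data. Its first corollary replaces the three sufficient conditions of [12] by one necessary and sufficient condition on the edges of the dual set, and locates the number of replications required. Two further corollaries determine how slow and how fast the convergence can be when it is not finite. In §4 we find all possible exponents of convergence, for each number of players and each dimension of the dual set. There are only finitely many: with three players the only exponent is $2$, and with four the exponents are $3/2$, $2$ and $3$. An exponent need not exist, but it does when the data are algebraic and convergence is not finite.

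Our tools come from the geometry of numbers. Approximation by rational subspaces was introduced by Schmidt [13], who measured a subspace by its covolume rather than by the lengths of its generators. In §4 we use the parametric method of Schmidt and Summerer [15], and the way we count expanding directions in a block of successive minima is adapted from Das, Fishman, Simmons and Urbański [5]. For approximation of a single line, the restriction on the exponent can also be read from known inequalities between ordinary and uniform exponents; see Marnat and Moshchevitin [9]. The result for algebraic data rests on the parametric subspace theorem ([3], [8]).

**2. Definitions and preliminaries.** We use the model of [12]. There are $n\ge2$ players, and the $j$th column of a matrix $B$ is the endowment of player $j$. The function
$$F(t)=\max\{cy\mid Ay\le Bt\}$$
is assumed finite on $\mathbb R^n_+$. The worth of a coalition is the value of $F$ at its incidence vector, and $e=(1,\dots,1)$ represents the grand coalition. Inner products are written by juxtaposition. The *dual set* $D$ consists of the vectors $\pi B$, where $\pi$ is an optimal dual solution at $t=e$.

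By duality, $F(t)$ is the minimum of $xt$ over the polyhedron $\{\pi B\mid \pi\ge0,\ \pi A=c\}$. This polyhedron is the sum of a cone and the convex hull of a finite set $X$. The cone lies in $\mathbb R^n_+$ because $F$ is finite there. Hence $F(t)=\min_{x\in X}xt$ for $t\ge0$, and $D$ is the convex hull of the points $x\in X$ with $xe=F(e)$. Put
$$f(t)=\min_{u\in D}ut\qquad(t\in\mathbb R^n).$$
Then $F\le f$ on $\mathbb R^n_+$, with equality near $e$. We fix $\rho\in(0,1]$ such that
$$F=f\quad\text{on }[1-\rho,1]^n.\tag{1}$$
Every polytope on which $xe$ is constant is the dual set of a game with $\rho=1$. Indeed, if its vertices are $u^1,\dots,u^m$, take the program $\max\{y\in\mathbb R\mid y\le u^jt,\ j=1,\dots,m\}$.

Let $G^r=\{0,1/r,\dots,1\}^n$. When each player is split into $r$ equal parts, the core, recorded by the total payoff to each type, is
$$C^r=\{x\in\mathbb R^n\mid xe=F(e),\ xt\ge F(t)\text{ for all }t\in G^r\}.$$
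These sets are compact and contain $D$. By homogeneity $G^r$ may be replaced by $\{0,\dots,r\}^n$, so they decrease with $r$. We study
$$\delta_r=\max_{x\in C^r}\operatorname{dist}(x,D).$$
Convergence is *finite* if $\delta_r=0$ for some $r$.

Let $E=\{z\in\mathbb R^n\mid ze=0\}$ and $d=\dim E=n-1$. We write $|z|$ for the Euclidean norm and $P_L$ for the orthogonal projection on a subspace $L$. On $E$ we also use the norm $\|z\|=\max_i z_i-\min_i z_i$, which satisfies $|z|/\sqrt n\le\|z\|\le2|z|$. Let
$$\Lambda=P_E\mathbb Z^n,\qquad \Lambda(R)=\{z\in\Lambda\mid\|z\|\le R\}.$$
The set $\Lambda$ is a lattice in $E$ on which $\|\cdot\|$ takes integer values. The points of $\Lambda(R)$ correspond to coalitions in which the numbers of players of any two types differ by at most $R$. For $R\ge1$ put
$$K(R)=\{x\mid xe=F(e),\ xz\ge f(z)\text{ for all }z\in\Lambda(R)\}.$$
This set contains $D$, and it is bounded because $\Lambda(1)$ is symmetric and spans $E$. We have
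$$K(r)\subseteq C^r\quad(r\ge1),\qquad C^r\subseteq K(\rho r)\quad(r\ge1/\rho).\tag{2}$$
To see this, note that when $xe=F(e)$, the difference $xt-f(t)$ is positively homogeneous in $t$ and is unchanged by adding a multiple of $e$ to $t$. The first inclusion follows because $P_E(rt)\in\Lambda(r)$ for $t\in G^r$, and $F\le f$. For the second, write $z\in\Lambda(\rho r)$ as $P_Eq$, where $q$ is an integer vector with largest coordinate $r$. Then $q/r\in G^r\cap[1-\rho,1]^n$, and (1) applies.

The notation $X\ll Y$ means that $X$ is at most a constant multiple of $Y$, and $X\asymp Y$ means $X\ll Y\ll X$. We use Minkowski's second theorem [4] in the following form: the product of the successive minima of a lattice with respect to a norm is $\asymp$ the covolume of the lattice divided by the volume of the unit ball, with constants depending only on the dimension.

The result that we wish to make quantitative is the following.

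THEOREM 1 (Samet and Zemel [12, Theorem 2]). *For $u\in D$, let $T_r(u)$ be the convex cone generated by $\{t\in G^r\mid ut=F(t)\}$. Then $\delta_r=0$ if and only if $e$ is an interior point of $\bigcup_{u\in D}T_r(u)$.*

**3. Distance of the core from the dual set.** A subspace $M\subseteq E$ is *rational* if it is spanned by vectors of $\Lambda$, or equivalently by integer vectors. Its *size* is the least positive integer $R$ such that it is spanned by vectors of $\Lambda(R)$. For subspaces $L,M$ of equal dimension let
$$\theta(L,M)=\max\{\operatorname{dist}(z,L)\mid z\in M,\ |z|\le1\}.$$
This is the operator norm of $P_L-P_M$, so $\theta$ is a metric. For $L\subseteq E$ and $R\ge1$ define
$$\alpha_L(R)=\min\{\theta(L,M)\mid M\text{ is rational of size at most }R,\ \dim M=\dim L\}.$$

For a nonempty face $\Phi$ of $D$, let $W_\Phi$ be the span of $\Phi-\Phi$, and let $L_\Phi$ be its orthogonal complement in $E$. Let $\mathcal L$ consist of $L_D$ and the spaces $L_\Phi$ for the facets $\Phi$ of $D$. Facets are taken relative to the affine hull of $D$, and a point has none. Put
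$$\alpha(R)=\max_{L\in\mathcal L}\alpha_L(R).$$

THEOREM 2. *For every LP-game there are positive constants $\kappa_1,\kappa_2$, depending only on $D$, such that*
$$\kappa_1\,\alpha(r)\le\delta_r\le\kappa_2\,\alpha(\rho r).$$
*The lower bound holds for all $r\ge1$, and the upper bound for all $r\ge1/\rho$.*

The proof uses two lemmas. The first supplies coalitions that block a payoff far from $D$. The second supplies a direction in which one can leave $D$ without being blocked.

LEMMA 1. *There is $\beta\in(0,1)$, depending only on $n$, with the following property. If $L\ne\{0\}$, $M$ has size at most $R$, and $\theta(L,M)\le\beta$, then for every $v\in L$ there is a nonzero $z\in M\cap\Lambda(R)$ with $vz\ge\beta|v||z|$.*

PROOF. Let $z_1,\dots,z_l$ be independent vectors attaining the successive minima of $M\cap\Lambda$ for $\|\cdot\|$. They lie in $\Lambda(R)$. By Minkowski's theorem, $\prod|z_i|$ is at most a constant multiple of the covolume of $M\cap\Lambda$, and this covolume is at most the volume spanned by the $z_i$. Thus the unit vectors $z_i/|z_i|$ span a volume bounded below in terms of $n$.

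The matrix of these unit vectors has all singular values at most $\sqrt n$, so its least singular value is also bounded below. Hence there is $\beta\in(0,1/2]$, depending only on $n$, such that
$$\max_i|v'z_i|/|z_i|\ge2\beta|v'|\qquad(v'\in M).$$
Apply this to $v'=P_Mv$. We have $v'z_i=vz_i$ and $|v'|\ge|v|/2$, so one of the vectors $\pm z_i$ is as required. Q.E.D.

LEMMA 2. *If $\dim L=l\ge1$ and $R\ge1$, there is $v\in L$ with $|v|=\alpha_L(R)/l$ such that $|vz|\le\operatorname{dist}(z,L)$ for all $z\in\Lambda(R)$.*

PROOF. We use Auerbach's device of a basis of maximal volume. Let $\varepsilon>0$ and $p(z)=\operatorname{dist}(z,L)+\varepsilon$. The vectors $P_Lz/p(z)$, $z\in\Lambda(R)$, span $L$. Choose $l$ of them, corresponding to $z_1,\dots,z_l$, that span the largest volume, and let $v_1,\dots,v_l$ be the dual basis of $L$. By Cramer's rule and maximality,
$$|v_iz|\le p(z)\qquad(z\in\Lambda(R)).$$
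The span $M$ of the $z_i$ has dimension $l$ and size at most $R$. Each $y\in M$ equals $\sum_i(v_iy)z_i/p(z_i)$, so $\operatorname{dist}(y,L)\le|y|\sum_i|v_i|$. Therefore $\alpha_L(R)\le\sum_i|v_i|$.

Scaling down the longest $v_i$ gives $v\in L$ of length $\alpha_L(R)/l$ with $|vz|\le p(z)$ on $\Lambda(R)$. Take a limit point of these vectors as $\varepsilon\to0$. Q.E.D.

PROOF OF THEOREM 2. For a facet $\Phi$, let $\nu\in W_D$ denote its unit inner normal. Then $\Phi=\{u\in D\mid\nu u=f(\nu)\}$ and $L_\Phi=L_D\oplus\mathbb R\nu$.

We start with the lower bound. Let $\Phi$ be $D$ or a facet, with $L=L_\Phi\ne\{0\}$. Choose $u$ in the relative interior of $\Phi$, and $\sigma>0$ such that $u+w\in\Phi$ whenever $w\in W_\Phi$ and $|w|\le\sigma$. Then
$$f(z)\le uz-\sigma\operatorname{dist}(z,L)\qquad(z\in E).$$
Take $v$ from Lemma 2 with $R=r$. If $\Phi$ is a facet, choose the sign of $v$ so that $\nu v\le0$. The last inequality and (2) give $u+\sigma v\in K(r)\subseteq C^r$. Moreover, $v(u'-u)\le0$ for all $u'\in D$, so $u$ is the point of $D$ nearest to $u+\sigma v$. Hence $\delta_r\ge\sigma|v|\ge\sigma\alpha_L(r)/n$. There are finitely many choices of $\Phi$, and the lower bound follows.

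For the upper bound, let $R=\rho r\ge1$, $\varepsilon=\alpha(R)$ and $x\in C^r\subseteq K(R)$. Let $\Delta$ be the diameter of $K(1)$. If $\varepsilon>\beta$, then $\operatorname{dist}(x,D)\le\Delta\le\Delta\varepsilon/\beta$. Assume therefore that $\varepsilon\le\beta$. Write $x=x'+y$, with $x'$ in the affine hull of $D$ and $y\in L_D$.

If $y\ne0$, apply Lemma 1 to $L_D$, a subspace attaining $\alpha_{L_D}(R)$, and $v=-y$. We obtain a nonzero $z\in\Lambda(R)$ with $yz\le-\beta|y||z|$ and $\operatorname{dist}(z,L_D)\le\varepsilon|z|$. Choose $u\in D$ with $uz=f(z)$. Since $x'-u\in W_D$ and $|x'-u|\le\Delta$,
$$0\le(x-u)z\le-\beta|y||z|+\Delta\varepsilon|z|.$$
Thus in all cases $|y|\le\Delta\varepsilon/\beta$. If $D$ is a point, this completes the proof.

Otherwise let $\Phi$ be a facet. Lemma 1, applied in the same way to $L_\Phi$ and $v=\nu$, gives a nonzero $z\in\Lambda(R)$ of the form
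$$z=z_0+s\nu+w,\qquad z_0\in L_D,\quad s\ge\beta|z|,\quad w\in W_\Phi,\quad |w|\le\alpha(R)|z|.\tag{3}$$
Again choose $u\in D$ with $uz=f(z)$. Since $\nu u\ge f(\nu)$,
$$0\le(x-u)z\le|y||z|+s\bigl(\nu x'-f(\nu)\bigr)+\Delta\varepsilon|z|.$$
It follows that $\nu x'\ge f(\nu)-\eta$ for every facet, where $\eta=2\Delta\varepsilon/\beta^2$.

Fix $u_0$ in the relative interior of $D$, and $\sigma_0>0$ such that $\nu u_0\ge f(\nu)+\sigma_0$ for every facet. The point $(\sigma_0x'+\eta u_0)/(\sigma_0+\eta)$ lies in the affine hull of $D$ and satisfies all facet inequalities, so it lies in $D$. Therefore
$$\operatorname{dist}(x,D)\le|y|+\frac{\eta\Delta}{\sigma_0}\le\left(\frac{\Delta}{\beta}+\frac{2\Delta^2}{\beta^2\sigma_0}\right)\varepsilon.\qquad\text{Q.E.D.}$$

We first consider the case in which the bounds vanish.

COROLLARY 1. *Convergence is finite if and only if every edge of $D$ is parallel to a nonzero integer vector. In that case the members of $\mathcal L$ are rational. If $H$ is the largest of their sizes, the least $r$ with $C^r=D$ satisfies*
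$$H\le r\le\lceil H/\rho\rceil.$$

PROOF. We have $\alpha(R)=0$ exactly when all members of $\mathcal L$ are rational of size at most $R$. By Theorem 2, it remains only to show that they are all rational exactly when all edge directions are rational.

Each $W_\Phi$ is spanned by the edge directions of $\Phi$, and orthogonal complements in $E$ preserve rationality. This gives one implication. Conversely, the direction of an edge is either $W_D$ or the intersection of the spaces $W_\Phi$ over the facets containing the edge. An intersection of rational subspaces is rational. Q.E.D.

The three sufficient conditions of [12] follow at once. A singleton has no edges, rational data give rational vertices, and for two players an edge must be parallel to $(1,-1)$.

REMARK. When $\rho=1$ the least $r$ is exactly $H$. In general the factor $1/\rho$ cannot be removed. For $0<\rho<1$, the game $F(t)=\min\{0,\,t_1-(1-\rho)t_2\}$ satisfies (1), with $D=\{0\}$ and $H=1$. If $r<1/\rho$, then $F(t)<0$ at every $t\in G^r$ with $t_1<t_2$. Hence $(\varepsilon,-\varepsilon)\in C^r$ for small $\varepsilon>0$, and the least $r$ is $\lceil1/\rho\rceil$.

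COROLLARY 2. *In every LP-game $\delta_r=o(1/r)$. For every $n\ge3$ and every positive sequence $\omega_r\to0$, there is an $n$-player LP-game with $\limsup r\delta_r/\omega_r=\infty$.*

PROOF. Let $v_1,\dots,v_l$ be an orthonormal basis of a nonzero subspace $L\subseteq E$, and let $\eta>0$. The image of $\mathbb Rv_i$ in the torus $E/\Lambda$ is totally bounded. Hence there is a finite set $S_i\subseteq\mathbb R$ such that, for every real $s$, some point $(s-s')v_i$ with $s'\in S_i$ is within $\eta$ of $\Lambda$.

Taking $s=R/4$, we obtain for all large $R$ numbers $s_i\in[R/5,R/3]$ and vectors $z_i\in\Lambda(R)$ with $|z_i/s_i-v_i|\le5\eta/R$. Their span shows that $\alpha_L(R)\le10n\eta/R$ for large $R$. Thus $\alpha_L(R)=o(1/R)$, and Theorem 2 gives the first assertion.

For the second, consider the compact connected space of hyperplanes of $E$, in which the rational ones are dense. Let $L_0$ be a rational hyperplane. The points of $\Lambda\setminus L_0$ are bounded away from $L_0$. So there is $\eta>0$ such that $\theta(L_0,M)\ge2\eta/R$ for every $R\ge1$ and every hyperplane $M\ne L_0$ of size at most $R$. A hyperplane $L$ with $\theta(L,L_0)=\eta/R$ then has $R\alpha_L(R)\ge\eta$. Consequently each of the open sets
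$$\{L\mid R\alpha_L(R)>\sqrt{\omega_R}\text{ for some integer }R\ge j\},\qquad j=1,2,\dots,$$
is dense. By Baire's theorem some $L$ belongs to all of them. Take for $D$ a segment in $E$ orthogonal to $L$, and apply Theorem 2. Q.E.D.

COROLLARY 3. *Let $k=\dim D$. If $\delta_r=o\bigl(r^{-\max\{2,\,n-k\}}\bigr)$, then convergence is finite.*

PROOF. We first give an argument of Liouville's type, valid for any lattice in a Euclidean space. Let $\dim L=l\ge1$. Suppose that for all large integers $R$ there is an $l$-dimensional subspace $M_R$, spanned by lattice vectors of length $O(R)$, with $\theta(L,M_R)=o(R^{-l-1})$.

If $M_{R+1}\ne M_R$, take $l$ independent generators of $M_R$ and a generator of $M_{R+1}$ outside $M_R$. They span a positive volume which is $O(R^{l+1}\theta(M_R,M_{R+1}))=o(1)$. But positive volumes spanned by $l+1$ lattice vectors are bounded away from zero. Hence $M_R$ is eventually constant, and so equals $L$.

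By Theorem 2, $\alpha(R)=o(R^{-\max\{2,n-k\}})$. As $\dim L_D=n-k-1$, the argument shows that $L_D$ is rational. Thus $\Lambda'=P_{W_D}\Lambda$ is a lattice of rational vectors. Given a facet $\Phi$ and a large $R$, take $z$ as in (3). Its projection $s\nu+w\in\Lambda'$ has length $O(R)$, and $|w|/s\le\alpha(R)/\beta=o(R^{-2})$. The same argument, for $\Lambda'$ and $l=1$, shows that $\mathbb R\nu$ is rational. So every member of $\mathcal L$ is rational, and convergence is finite. Q.E.D.

Theorem 3 below shows that $o$ cannot be replaced by $O$ in Corollary 3, for any $n\ge3$ and $1\le k\le n-1$.

**4. Exponents of convergence.** We say that a game has *exponent* $\gamma$ if its convergence is not finite and $\delta_r=r^{-\gamma+o(1)}$. By Corollary 2, any exponent is at least $1$. In this section logarithms are to base 2.

It is convenient to invert $\alpha$. For $\tau\ge0$, let $h_L(\tau)$ be the least integer $R\ge1$ with $\alpha_L(R)\le2^{-\tau}$, and let $h=\max_{L\in\mathcal L}h_L$. By Theorem 2, the game has exponent $\gamma$ exactly when $\alpha(R)=R^{-\gamma+o(1)}$. Since $\alpha(R)\le2^{-\tau}$ if and only if $R\ge h(\tau)$, this is equivalent to
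$$\lim_{\tau\to\infty}\frac{\log h(\tau)}{\tau}=\frac1\gamma.\tag{4}$$

Fix $L\subseteq E$ of dimension $l$, where $1\le l\le d-1$, and let $W$ be its orthogonal complement in $E$. Put
$$g_\tau=P_L+2^\tau P_W,$$
and let $\lambda_1(\tau)\le\dots\le\lambda_d(\tau)$ be the successive minima of $\Lambda$ for the norm $|g_\tau z|$. Each $\log\lambda_j$ is 1-Lipschitz.

When $\lambda_j(\tau)<\lambda_{j+1}(\tau)$, the lattice vectors with $|g_\tau z|\le\lambda_j(\tau)$ span a $j$-dimensional space $V_j(\tau)$. Every lattice vector outside this space has $|g_\tau z|\ge\lambda_{j+1}(\tau)$. By continuity $V_j(\tau)$ is locally constant, and hence constant on every interval where $\lambda_j<\lambda_{j+1}$. We put $V_0=\{0\}$ and $V_d=E$.

Let $V$ be a rational subspace of dimension $j$, and let $\sigma_1,\dots,\sigma_j\in[0,1]$ be the singular values of the restriction of $P_W$ to $V$. The restriction of $g_\tau$ to $V$ has singular values $(1-\sigma_i^2+4^\tau\sigma_i^2)^{1/2}$. By Minkowski's theorem, the product of the successive minima of $V\cap\Lambda$ for $|g_\tau z|$ is therefore
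$$\asymp\ \operatorname{covol}(V\cap\Lambda)\prod_{i=1}^j\max\{1,2^\tau\sigma_i\},\tag{5}$$
with constants depending only on $n$. This product of minima is at least $\lambda_1(\tau)\cdots\lambda_j(\tau)$, with equality when $V=V_j(\tau)$.

LEMMA 3. *Let $V$ be a subspace of $E$, and let $\tau\ge0$ and $\lambda>0$.*

(i) *Suppose that $V$ is spanned by vectors $z\in\Lambda$ with $|g_\tau z|\le\lambda$, and contains an $l$-dimensional subspace $U$ with $\theta(L,U)\le2^{-\tau-1}$. Then $h_L(\tau)\le10d^2\lambda$.*

(ii) *Let $\{0\}\ne L'\subseteq L$. Suppose that $|g_\tau z|\ge\lambda$ on $\Lambda\setminus V$, and that $V$ contains no subspace $U$ of dimension $\dim L'$ with $\theta(L',U)\le2^{-\tau}$. Then $h_{L'}(\tau)\ge\lambda/\sqrt{2n}$.*

PROOF. (i) Let $u_1,\dots,u_l$ be an orthonormal basis of $U$. Rounding coordinates in a basis of $V$ chosen from the given lattice vectors, we find $z_i\in\Lambda$ with $|g_\tau(z_i-4d^2\lambda u_i)|\le d\lambda$. In particular $\|z_i\|\le10d^2\lambda$.

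If $z=\sum\zeta_iz_i$ with $\sum\zeta_i^2=1$, then $z=4d^2\lambda u+y$, where $u$ is a unit vector of $U$ and $|g_\tau y|\le d^2\lambda$. Hence
$$|z|\ge3d^2\lambda,\qquad \operatorname{dist}(z,L)\le3d^2\lambda\,2^{-\tau}.$$
The $z_i$ thus span an $l$-dimensional space within $2^{-\tau}$ of $L$.

(ii) Let $R=h_{L'}(\tau)$. A subspace attaining $\alpha_{L'}(R)$ is not contained in $V$, so it contains some $z\in\Lambda(R)\setminus V$. Since $|P_Wz|\le\operatorname{dist}(z,L')\le2^{-\tau}|z|$, we have $\lambda\le|g_\tau z|\le\sqrt2|z|\le\sqrt{2n}\,R$. Q.E.D.

The next lemma requires no arithmetic assumption on $L$.

LEMMA 4. *Let $I\subseteq(0,\infty)$ be a nonempty open interval, and let $T$ run through a sequence tending to infinity. There are a subsequence, a nonempty open interval $J\subseteq I$, and integers $1\le a\le l$ and $0\le b\le d-l$, such that along the subsequence*
$$T^{-1}\log h_L(Ts)\to\psi(s)\qquad(s\in J),$$
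*where $\psi$ is affine with slope $b/(a+b)$. If $a=l$, then also*
$$\liminf T^{-1}\log h_{L'}(Ts)\ge\psi(s)$$
*for every $s\in J$ and every nonzero subspace $L'\subseteq L$.*

PROOF. The functions $s\mapsto T^{-1}\log\lambda_j(Ts)$ are 1-Lipschitz and tend to zero at $s=0$. Passing to a subsequence, we may assume that they converge uniformly on compact sets to functions $\varphi_1\le\dots\le\varphi_d$.

Choose a point of $I$ at which the number of strict inequalities among the $\varphi_j$ is largest. On a small open interval $J$ around it, each difference $\varphi_{j+1}-\varphi_j$ either vanishes identically or is bounded below by a positive constant. In the latter case call $j$ a *break*, and count $0$ and $d$ as breaks too. For large $T$ and each break $j$, the space $V_j=V_j(Ts)$ is defined and independent of $s\in J$. These spaces may depend on $T$, and for each $T$ they are nested.

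For every break $j$, list the singular values $\sigma_{ji}$ of $P_W$ on $V_j$ in increasing order. Pass to a subsequence along which all the numbers $-T^{-1}\log\sigma_{ji}$ converge in $[0,\infty]$. Shrink $J$ so that it contains none of the limits. Let $m_j$ be the number of indices $i$ whose limit lies to the right of $J$. For every $s\in J$, exactly $m_j$ of the numbers $2^{Ts}\sigma_{ji}$ tend to zero, and the other $j-m_j$ tend to infinity. Comparing (5) at two points of $J$, we find that
$$\varphi_1+\dots+\varphi_j\text{ is affine on }J\text{ with slope }j-m_j.\tag{6}$$

Fix $s\in J$, and put $\tau=Ts$ with $T$ large. The quadratic form
$$Q(z)=|P_Wz|^2-4^{-\tau}|z|^2$$
has $m_j$ negative and $j-m_j$ positive eigenvalues on $V_j$. Since the spaces are nested, both $m_j$ and $j-m_j$ are nondecreasing along the breaks. Also $m_0=0$ and $m_d=l$.

Let $q$ be the first break with $m_q=l$, and let $p$ be the preceding break. Put
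$$a=l-m_p,\qquad b=(q-l)-(p-m_p).$$
Then $1\le a\le l$, $0\le b\le d-l$ and $a+b=q-p$. The functions $\varphi_{p+1},\dots,\varphi_q$ coincide on $J$. By (6), their common value $\psi$ is affine with slope $b/(a+b)$.

For large $T$, the singular vectors in $V_q$ belonging to its $l$ smallest singular values span a space within $2^{-\tau-1}$ of $L$. On the other hand, $V_p$ has no $l$-dimensional subspace on which $Q\le0$, since $m_p<l$. The two parts of Lemma 3 give
$$\lambda_{p+1}(\tau)\ll h_L(\tau)\ll\lambda_q(\tau),$$
which proves the convergence.

If $a=l$, then $m_p=0$, and $Q$ is positive at every nonzero vector of $V_p$. Lemma 3(ii) then gives $h_{L'}(\tau)\gg\lambda_{p+1}(\tau)$ for every nonzero $L'\subseteq L$. Q.E.D.

THEOREM 3. *Let $n\ge3$, $1\le k\le n-1$ and $k'=\min\{k,n-2\}$. The numbers that occur as exponents of $n$-player LP-games with $\dim D=k$ are exactly*
$$\gamma=1+\frac ab,\qquad a\in\{1,\dots,n-1-k'\},\quad b\in\{1,\dots,k'\}.$$
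*Each is attained by a game with real algebraic data for which $\delta_r\asymp r^{-\gamma}$.*

PROOF. Suppose that the game has exponent $\gamma$. The spaces $\{0\}$ and $E$ have $h_L=1$ and may be ignored. Apply Lemma 4 to the other members of $\mathcal L$ in turn, each time using the subsequence and interval already obtained. By (4), the resulting affine functions satisfy
$$\max_L\psi_L(s)=s/\gamma$$
on a common interval.

Suppose that $k<d$. For a facet $\Phi$ we have $\{0\}\ne L_D\subseteq L_\Phi$. If the integer $a$ belonging to $L_\Phi$ equals $\dim L_\Phi=d-k+1$, the last part of Lemma 4 gives $\psi_{L_\Phi}\le\psi_{L_D}$. We may omit such facets from the maximum. All remaining pairs satisfy $a\le d-k$ and $b\le k$. If instead $k=d$, all the spaces involved are lines, so $a=1$ and $b\le d-1$.

In either case $a\le d-k'$ and $b\le k'$. One of the remaining functions agrees with $s/\gamma$ at two points, so its slope $b/(a+b)$ equals $1/\gamma$. In particular $b\ge1$, and $\gamma$ has the stated form.

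For the converse we use the classical construction of badly approximable linear forms from the norm of a number field (see [14, Chapter II]). Given $a$ and $b$, let $p=a+b\le d$. Choose an orthogonal basis $\eta_1,\dots,\eta_d$ of $E$ consisting of integer vectors. Let $E_0$ be the span of the first $p$ of them, and $E_1$ the span of the others.

Take a totally real number field of degree $p$, for instance a suitable subfield of a real cyclotomic field. Let $\omega_1,\dots,\omega_p$ be an integral basis, with conjugates $\omega_j^{(i)}$. The vectors
$$\xi_i=\sum_{j=1}^p\omega_j^{(i)}\eta_j,\qquad i=1,\dots,p,$$
form a basis of $E_0$. For $z\in\Lambda$ the numbers $\eta_jz$ are integers, so $\prod_i(\xi_iz)$ is the norm of an algebraic integer. Therefore
$$\prod_{i=1}^p|\xi_iz|\ge1\qquad(z\in\Lambda\setminus E_1).\tag{7}$$

Let $W$ be spanned by $m$ of the $\xi_i$ and by any subset of $\eta_{p+1},\dots,\eta_d$. Its orthogonal complement in $E$ is $L=L_0\oplus L_1$, where $L_0\subseteq E_0$ has dimension $p-m$ and $L_1\subseteq E_1$ is rational. If $m=0$ or $m=p$, then $L$ is rational. We claim that
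$$\alpha_L(R)\asymp R^{-p/m}\qquad\text{if }0<m<p.\tag{8}$$

By (7), every $z\in\Lambda\setminus E_1$ satisfies
$$1\ll|P_Wz|^m|z|^{p-m}\le2^{-\tau m}|g_\tau z|^p.$$
Thus $|g_\tau z|\gg2^{\tau m/p}$ on $\Lambda\setminus E_1$. Since $L$ contains a unit vector orthogonal to $E_1$, Lemma 3(ii) applies with $V=E_1$ and $\tau>0$. It gives $h_L(\tau)\gg2^{\tau m/p}$.

By (5), the $p$ successive minima of $E_0\cap\Lambda$ have product $\asymp2^{\tau m}$. Each is $\gg2^{\tau m/p}$, so each is also $\ll2^{\tau m/p}$. As $g_\tau$ is the identity on the rational space $L_1$, Lemma 3(i), with $V=E_0\oplus L_1$ and $U=L$, gives $h_L(\tau)\ll2^{\tau m/p}$. This proves (8).

If $k<d$, let $D$ be the parallelepiped generated by $\xi_1,\dots,\xi_b$ and $k-b$ of the vectors $\eta_{p+1},\dots,\eta_d$. There are enough of these because $a\le d-k$. Then $m=b$ for $D$, and $m\in\{b-1,b\}$ for its facets.

If $k=d$, then $p=b+1$. Let $D$ be the parallelepiped generated by $\xi_1,\dots,\xi_p,\eta_{p+1},\dots,\eta_d$. Then $m\in\{b,p\}$ for $D$ and its facets, and $m=b$ occurs.

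In both cases (8) gives $\alpha(R)\asymp R^{-p/b}$. The game associated with $D$ in §2 has algebraic data and $\rho=1$. By Theorem 2, $\delta_r\asymp r^{-p/b}$. Q.E.D.

REMARK. The number $1$ is not an exponent. Hence the games given by Corollary 2 with $\omega_r=1/\log(r+1)$ have no exponent at all.

We finally show that this cannot happen for algebraic data. We use the following form of the parametric subspace theorem of Schmidt and of Faltings and Wüstholz [8]. It is the case of a single point in Breuillard and de Saxcé [3, Theorem 3].

*If $Z$ is an invertible $d\times d$ matrix with real algebraic entries and $\chi_1,\dots,\chi_d$ are real numbers, then for each $j$ the logarithm of the $j$th successive minimum of the lattice $\operatorname{diag}(2^{\chi_1\tau},\dots,2^{\chi_d\tau})Z\mathbb Z^d$, divided by $\tau$, converges as $\tau\to\infty$.*

Write $\bar L$ for the smallest rational subspace containing $L$.

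THEOREM 4. *Suppose that the entries of $A$, $B$ and $c$ are real algebraic numbers and that convergence is not finite. Then the game has the exponent*
$$\gamma=\min\frac{\dim\bar L-\dim U}{\dim\bar L-\dim(L+U)},$$
*where the minimum is over all $L\in\mathcal L$ and all rational subspaces $U\subseteq\bar L$ with $L+U\ne\bar L$.*

PROOF. If $L$ is rational, then $h_L$ is bounded and $L$ contributes nothing to the minimum. Since convergence is not finite, some member of $\mathcal L$ is not rational. Let $L$ be any such member, of dimension $l$.

The vertices of $D$ have algebraic coordinates, so $L$ and $W$ have orthonormal bases with real algebraic coordinates. In these bases $g_\tau$ is diagonal. The quoted theorem therefore shows that the limits $\mu_j=\lim\tau^{-1}\log\lambda_j(\tau)$ exist.

Call $j$ a break if $j\in\{0,d\}$ or $\mu_j<\mu_{j+1}$. For each break, $V_j(\tau)$ is a fixed space $V_j$ for all large $\tau$. If $U$ is any rational subspace of dimension $j$, then $P_W$ has $j-\dim(U\cap L)$ nonzero singular values on $U$. Hence (5) gives
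$$\mu_1+\dots+\mu_j\le j-\dim(U\cap L),\tag{9}$$
with equality when $j$ is a break and $U=V_j$.

Let $q$ be the first break with $L\subseteq V_q$, and let $p$ be the preceding break. Some unit vector of $L$ has positive distance from $V_p$. So for large $\tau$, Lemma 3 gives $\lambda_{p+1}(\tau)\ll h_L(\tau)\ll\lambda_q(\tau)$. Since $\mu_{p+1}=\mu_q$, we obtain $\tau^{-1}\log h_L(\tau)\to\mu_q$.

It remains to compute $\mu_q$, which we do as in the slope formalism of [3]. Let $U$ be a rational subspace of $V_q$ of dimension $j<q$. Subtracting (9) for $U$ from the equality for $V_q$ gives
$$q-\dim(L+U)\le\mu_{j+1}+\dots+\mu_q\le(q-j)\mu_q,\tag{10}$$
with equality throughout for $U=V_p$. As $\dim(L+V_p)>p$, it follows that $\mu_q<1$. If $\bar L$ were a proper subspace of $V_q$, then (10) with $U=\bar L$ would give $\mu_q\ge1$. Hence $V_q=\bar L$, and
$$\mu_q=\max_U\frac{\dim\bar L-\dim(L+U)}{\dim\bar L-\dim U},$$
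where $U$ runs over the proper rational subspaces of $\bar L$. The choice $U=\{0\}$ shows that this maximum is positive, so subspaces with $L+U=\bar L$ may be omitted. Taking the maximum over $L$ and using (4) proves the theorem. Q.E.D.
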